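# A KURDYKA–ŁOJASIEWICZ INEQUALITY FOR TOTAL VARIATION WITH ANALYTIC BLUR, AND INEXACT FORWARD–BACKWARD ALGORITHMS IN FUNCTION SPACE

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider the sum of the total variation, a nonnegativity constraint, and a real analytic, possibly nonconvex, function of the blurred image. The domain is a torus of dimension $2\le d\le 7$, and the blur kernel is analytic. We prove that this functional satisfies a Kurdyka–Łojasiewicz (KL) inequality in $L^1$ at every stationary point, with no nondegeneracy assumption, and that the KL property can fail in each $L^q$, $1<q<\infty$. We then study an inexact variable metric forward–backward algorithm, for data terms that are bounded below and have a Lipschitz gradient. Its bounded sequences always converge in Sobolev metrics of order at most $-d/2$. In planar $L^2$ metrics they converge if the data term is convex, and they may fail to converge otherwise. For planar Gaussian deblurring with Cauchy noise and a residual set of continuous data, the function values converge at the rate $O(k^{-2})$ in $L^2$ metrics. This order is attained by the exact, unscaled iteration whenever the initial image is Lipschitz and the limit is nonconstant.

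**Key words.** Kurdyka–Łojasiewicz inequality, total variation, forward–backward algorithms, nonconvex optimization

**AMS subject classifications.** 49Q20, 65K10, 90C26, 26E05

## 1. Introduction

Many image restoration models have the form

$$\min_u\ f(u)\equiv f_0(u)+f_1(u),\qquad f_0(u)=\Phi(Hu),\quad f_1(u)=\mathrm{TV}(u)+\iota_{\ge0}(u),\tag{1.1}$$

where $u$ is a function, $H$ is a blur, $\Phi$ is a smooth discrepancy, and TV is the isotropic total variation. A standard solver is the forward–backward (FB) algorithm, with an approximate proximal step for $f_1$.

Bonettini, Prato, and Rebegoldi [4] proved that the bounded sequences of an inexact variable metric FB algorithm converge in $\mathbb R^n$ when $f_0$ is analytic and $f_1$ is convex and subanalytic. Their application is a discretization of (1.1) with Gaussian blur, periodic boundary conditions, and Cauchy noise. Later works cover more general inexactness criteria [3, 5, 21]. All of them rest on the Kurdyka–Łojasiewicz (KL) inequality. For total variation, this inequality is available because the *discrete* functional is subanalytic [2]. That argument gives no information on how the exponent and the constants depend on the grid, and none on (1.1) itself.

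Abstract KL convergence theorems do exist in infinite dimensions [9, 15, 16], but they take the inequality as a hypothesis. It is verified in [16] for the pure total variation flow. For inverse problems, the closest results concern convex data terms and nondegenerate solutions. De Castro, Duval, and Petit [14] prove stability of the edges under a second-order source condition. Cristinelli, Iglesias, and Walter [13] use related structural assumptions to prove linear convergence of a conditional gradient method. Chizat [10] obtains grid-free rates for convex problems over measures. We know of no KL inequality for the general problem (1.1).

The main result of this paper is such an inequality. Let the domain be a torus of dimension $2\le d\le7$, and let $\Phi$ and the kernel of $H$ be analytic. Theorem 4 shows that each stationary point $\bar u$ has an exponent $\theta\in[\frac12,1)$ for which

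$$|f(u)-f(\bar u)|^{\theta(1+1/r)}\le C\|\xi\|_{L^r},\qquad \xi\in\partial f(u),\quad d\le r\le\infty,\tag{1.2}$$

whenever $\|u-\bar u\|_{L^1}$ and $\|\xi\|_{L^r}$ are small. The case $r=\infty$ is the KL inequality in $L^1$. The factor $1+1/r$ cannot be lowered in general, so the choice of norm now decides whether the KL property holds.

Suppose also that $\Phi$ is bounded below and has a Lipschitz gradient. For bounded sequences generated by the algorithm of [4], we obtain the following.

- In metrics equivalent to a Sobolev norm of order $-\sigma\le-d/2$, the iterates have finite length and converge, with no further condition on $\Phi$ (Theorem 6).
- In $L^2$ metrics with $d=2$, the same holds for convex $\Phi$ (Theorem 6). For nonconvex $\Phi$, convergence can fail even with exact proximal steps (Theorem 5).
- For the continuum version of the test problem of [4] and a residual set of continuous data, the values converge like $O(k^{-2})$ and the iterates like $O(k^{-1/2})$ in $L^2$. Both orders are attained by the exact, unscaled iteration if the initial image is Lipschitz and the limit is nonconstant (Corollary 2).

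The proof uses the description of $\partial\mathrm{TV}$ by level sets [7], the penalization technique of [1, 12], and Simon's reduction [19]. The last two were combined for a single set in [11]. The additional difficulty here is that $u$ has a continuum of level sets, coupled by a nonconvex function. We use Weierstrass division to show that their images under $H$ lie close to a subspace of bounded dimension. Carathéodory's theorem, used as in representer theorems [6], then reduces them to boundedly many. The result is an analytic surrogate function, which plays the part that the FB envelope plays in [4].

Section 2 proves (1.2). Section 3 analyzes the algorithm, section 4 treats Cauchy noise, and section 5 lists open questions.

## 2. Problem description and the KL inequality

### 2.1. Notation

Let $\mathbb T=\mathbb R^d/(2\pi\mathbb Z)^d$. We write $\|\cdot\|_r$ for the norm of $L^r(\mathbb T)$ and $\mathcal H^\sigma$ for the $L^2$-based Sobolev space of order $\sigma$. Sets are identified up to null sets. A set $E$ has volume $|E|$, characteristic function $1_E$, and perimeter $P(E)=\mathrm{TV}(1_E)$. The distance between two sets is $|E\triangle F|$. Recall that $BV$ embeds continuously in $L^{d/(d-1)}$ and compactly in $L^1$. The positive constants $c,C$ may change from line to line, and $A\asymp B$ means $cB\le A\le CB$.

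### 2.2. Problem description

We study (1.1) on $\mathbb T$ under the following standing hypothesis.

**Assumption 1.** The dimension satisfies $2\le d\le7$, and $Y$ is a separable real Hilbert space. The maps $\kappa:\mathbb T\to Y$ and $\Phi:Y\to\mathbb R$ are real analytic, and
$$Hu=\int_{\mathbb T}u(x)\kappa(x)\,dx,\qquad (H^*p)(x)=\langle p,\kappa(x)\rangle .$$

This covers Gaussian and band-limited blurs, with or without sampling, as well as finitely many Fourier measurements. It does not cover pure denoising.

For $u\in\operatorname{dom}f_1=\{u\in BV:u\ge0\}$, we set
$$\partial f_1(u)=\Big\{\zeta\in L^d:\ f_1(w)\ge f_1(u)+\int\zeta(w-u)\ \ \forall w\in BV\Big\}$$
and $\partial f(u)=H^*\nabla\Phi(Hu)+\partial f_1(u)$. The point $u$ is *stationary* if $0\in\partial f(u)$.

### 2.3. Basic results from geometric and nonlinear analysis

A set $F$ is a *$\Lambda$-minimizer* if $P(F)\le P(F')+\Lambda|F\triangle F'|$ for all $F'$. We use three classical theorems.

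**Theorem 1** (see [17, Part III], [1, section 4], [18]). *Let $d\le7$ and $\Lambda\ge0$. Let $E$ minimize $P(F)-\int_F\eta$, where $\eta$ is analytic on $\mathbb T$.*

(i) *The boundary $\partial E$ is a compact embedded analytic hypersurface, possibly empty. We denote its outer normal by $\nu$.*

(ii) *If $F_n$ are $\Lambda$-minimizers and $|F_n\triangle E|\to0$, then for large $n$ we have $\partial F_n=\{x+\varphi_n(x)\nu(x):x\in\partial E\}$, with $\varphi_n\to0$ in $C^1(\partial E)$.*

**Theorem 2** (Łojasiewicz–Simon; see [19, 8]). *Let $\mathcal L$ be real analytic near a critical point $\bar z$ in a Hilbert space, and let $\nabla^2\mathcal L(\bar z)$ be Fredholm. Then $|\mathcal L(z)-\mathcal L(\bar z)|^\theta\le C\|\nabla\mathcal L(z)\|$ near $\bar z$, for some $\theta\in[\frac12,1)$.*

**Theorem 3** (parametric form of the Sard–Smale theorem [20]). *Let $G(z,g)$ be a smooth map from an open subset of a product of separable Banach spaces to a separable Banach space. Suppose that at every zero of $G$ the full derivative is onto and $D_zG$ is Fredholm. Then, for all $g$ outside a meager set, $D_zG$ is onto at every zero of $G(\cdot,g)$.*

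### 2.4. Level sets of almost stationary points

For $p\in Y$, define
$$J_p(F)=P(F)-\langle p,H1_F\rangle,\qquad \mathcal M(p)=\{F:J_p(F)=0\}.$$
We call $p$ *admissible* if $J_p\ge0$. We call $F$ *$(p,\omega)$-minimal* if $J_p(F)\le J_p(F')+\omega|F\triangle F'|$ for all $F'$.

Let $\bar p$ be admissible. Compactness in $BV$ and lower semicontinuity of $P$ show that $\mathcal M(\bar p)$ is compact and that

$$p_n\to\bar p,\quad J_{p_n}(F_n)\to0\quad\Longrightarrow\quad\operatorname{dist}(F_n,\mathcal M(\bar p))\to0.\tag{2.1}$$

Since $f_1$ is positively homogeneous, $\zeta\in\partial f_1(u)$ means that $\int\zeta w\le \mathrm{TV}(w)$ for all nonnegative $w\in BV$, with equality at $w=u$. By the coarea formula, $H^*p+\xi\in\partial f_1(u)$ therefore implies

$$J_p(F)\ge\int_F\xi\ \text{ for all }F,\quad\text{with equality for }F=\{u>t\}\text{ and a.e. }t>0.\tag{2.2}$$

In particular, let $\bar u$ be stationary and $\bar p=-\nabla\Phi(H\bar u)$. Then $\bar p$ is admissible, $\mathrm{TV}(\bar u)=\langle\bar p,H\bar u\rangle$, and $\{\bar u>t\}\in\mathcal M(\bar p)$ for a.e. $t>0$.

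The first lemma is the source of the factor $1+1/r$.

**Lemma 1.** *For each $R>0$ there are $T,C,\omega_0>0$ with the following property. Let $d\le r\le\infty$, $0<\omega\le\omega_0$, $\|u\|_1\le R$, and $\|p\|\le R$. Suppose that*
$$H^*p+\xi\in\partial f_1(u),\qquad\|\xi\|_r\le\omega^{1+1/r}.$$
*Then $u\le T$. Moreover, there are finitely many sets $F_i$ and weights $a_i\ge0$, with $\sum a_i=T$, such that:*

(i) *each $F_i$ is $(p,\omega)$-minimal, satisfies $|J_p(F_i)|\le C\omega$, and is within distance $\omega$ of a set $\{u>t\}$;*

(ii) $\|Hu-\sum a_iH1_{F_i}\|\le C\omega$ *and* $|\mathrm{TV}(u)-\langle p,Hu\rangle-\sum a_iJ_p(F_i)|\le C\omega^2$.

*Proof.* Take $\omega_0\le1$. We consider only those $t$ for which $E_t=\{u>t\}$ gives equality in (2.2). By Hölder's inequality, $|J_p(E_t)|\le C\omega$ and

$$J_p(E_t)\le J_p(F)+\omega^{1+1/r}|F\triangle E_t|^{1-1/r}\quad\text{for all }F.\tag{2.3}$$

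If $0<|E_t|\le|\mathbb T|/2$, the isoperimetric inequality gives
$$c|E_t|^{1-1/d}\le P(E_t)=\int_{E_t}(H^*p+\xi)\le C(R|E_t|^{1/d}+\omega)|E_t|^{1-1/d}.$$
For small $\omega_0$, every nonempty $E_t$ thus has volume at least some $m_0=m_0(R)>0$. Since $t|E_t|\le R$, we get $u\le T:=R/m_0$.

If $r=\infty$, put $F_t=E_t$, which is $(p,\omega)$-minimal by (2.3). Otherwise let $F_t$ minimize $J_p(F)+\omega|F\triangle E_t|$. It is $(p,\omega)$-minimal by the triangle inequality. With $m=|F_t\triangle E_t|$, we have
$$\omega m\le J_p(E_t)-J_p(F_t)\le\omega^{1+1/r}m^{1-1/r}.$$
Hence $m\le\omega$ and $0\le J_p(E_t)-J_p(F_t)\le\omega^2$. So $F_t$ satisfies (i). Finally,
$$\big(Hu,\ \mathrm{TV}(u)-\langle p,Hu\rangle\big)=\int_0^T\big(H1_{E_t},J_p(E_t)\big)\,dt.$$
This integral lies in $T$ times the closed convex hull of the values of the integrand. Approximate it within $\omega^2$ by a finite combination, and replace each $E_t$ by $F_t$. ∎

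Next we reduce each boundary component to one real parameter. Fix an admissible $\bar p$ and a set $E\in\mathcal M(\bar p)$, to which Theorem 1 applies. Let $\Sigma$ be a connected component of $\partial E$. For $\varphi$ small in $C^1(\Sigma)$, let $I(\varphi,p)$ be the change in $J_p(E)$ when $\Sigma$ is moved to its normal graph $\{x+\varphi(x)\nu(x)\}$. This is the integral over $\Sigma$ of an analytic function of $(x,\varphi,\nabla\varphi,p)$.

Since $E$ minimizes $J_{\bar p}$, the first variation at $(0,\bar p)$ vanishes and the second is nonnegative. The latter has the form $\int_\Sigma|\nabla\psi|^2+q\psi^2$ with $q$ smooth. As $\Sigma$ is connected, the first eigenvalue of $-\Delta_\Sigma+q$ is simple and has a positive eigenfunction. So the second variation is positive on nonzero functions of mean zero, and by Rellich's theorem it is coercive on them. Its coefficients are continuous in $(\varphi,\nabla\varphi,p)$. Thus, for small $\|\varphi\|_{C^1}+\|p-\bar p\|$, the form $I_{\varphi\varphi}(\varphi,p)$ is uniformly bounded on $\mathcal H^1(\Sigma)$, and

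$$I_{\varphi\varphi}(\varphi,p)[\psi,\psi]\ge c\|\psi\|_{\mathcal H^1}^2\qquad\text{if }\int_\Sigma\psi=0.\tag{2.4}$$

The Euler–Lagrange operator of $I$ is analytic from $C^{2,1/2}(\Sigma)\times Y$ to $C^{0,1/2}(\Sigma)$ near $(0,\bar p)$. By (2.4) and Schauder theory, its linearization, followed by subtraction of the mean, is an isomorphism between the subspaces of mean zero. The analytic implicit function theorem gives an analytic map $\varphi_\Sigma(s,p)\in C^{2,1/2}(\Sigma)$, defined near $(0,\bar p)\in\mathbb R\times Y$, which has mean value $s$, vanishes at $(0,\bar p)$, and satisfies

$$I_\varphi(\varphi_\Sigma(s,p),p)[\psi]=0\qquad\text{if }\int_\Sigma\psi=0.\tag{2.5}$$

For a vector $s=(s_\Sigma)$, let $E(s,p)$ be obtained by moving every component $\Sigma$ to the graph of $\varphi_\Sigma(s_\Sigma,p)$. We can write
$$V_E(s,p):=J_p(E(s,p))=J_p(E)+\sum_\Sigma v_\Sigma(s_\Sigma,p),$$
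$$W_E(s,p):=H1_{E(s,p)}=H1_E+\sum_\Sigma w_\Sigma(s_\Sigma,p),$$
where the contributions $v_\Sigma$ and $w_\Sigma$ of $\Sigma$ are analytic. The derivative $D_p\varphi_\Sigma$ takes values of mean zero, so (2.5) gives
$$\nabla_pv_\Sigma=-w_\Sigma,\qquad\nabla_pV_E=-W_E.$$
The operator $D_pW_E$ is therefore symmetric. It is also compact, since it factors through the embeddings $C^{2,1/2}(\Sigma)\subset L^1(\Sigma)$.

**Lemma 2.** *There are $\varepsilon_0,C>0$ with the following property. If $F$ is $(p,\omega)$-minimal and $\omega,\|p-\bar p\|,|F\triangle E|\in[0,\varepsilon_0]$, then there is $s$ with $|s|\le C|F\triangle E|$ and*
$$|F\triangle E(s,p)|\le C\omega,\qquad|J_p(F)-V_E(s,p)|\le C\omega^2,\qquad|\nabla_sV_E(s,p)|\le C\omega.$$

*Proof.* The set $F$ is a $\Lambda$-minimizer with a uniform $\Lambda$. By Theorem 1(ii), its boundary is a $C^1$-small graph $\varphi$ over each $\Sigma$. Minimality gives $|I_\varphi(\varphi,p)[\chi]|\le C\omega\|\chi\|_{L^1(\Sigma)}$ for all $\chi\in C^1(\Sigma)$.

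Let $s_\Sigma$ be the mean of $\varphi$, and put $\psi=\varphi-\varphi_\Sigma(s_\Sigma,p)$. By (2.4) and (2.5),
$$c\|\psi\|^2_{\mathcal H^1}\le I_\varphi(\varphi,p)[\psi]\le C\omega\|\psi\|_{\mathcal H^1}.$$
Thus $\|\psi\|_{\mathcal H^1}\le C\omega$, which gives the first estimate. The second follows from Taylor's formula and (2.5). For the third, $\partial_s\varphi_\Sigma-1$ has mean zero, so
$$\partial_sv_\Sigma=I_\varphi(\varphi_\Sigma,p)[1]=I_\varphi(\varphi,p)[1]+O(\|\psi\|_{\mathcal H^1})=O(\omega).\qquad∎$$

The next auxiliary fact rests on an alternative familiar from minimal surface theory: in an analytic setting, a stable hypersurface is either isolated or a leaf of a foliation.

**Lemma 3.** *If $\bar p$ is admissible, then $\mathcal M(\bar p)$ is finite, and none of the functions $v_\Sigma(\cdot,\bar p)$ vanishes identically near $0$.*

*Proof.* Apply Lemma 2 with $\omega=0$. Every member of $\mathcal M(\bar p)$ near $E$ has the form $E(s,\bar p)$, with $\partial_sv_\Sigma(s_\Sigma,\bar p)=0$ for all $\Sigma$. If no $v_\Sigma(\cdot,\bar p)$ vanishes identically, analyticity forces $s=0$, so $E$ is isolated.

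If some $v_\Sigma(\cdot,\bar p)$ vanishes identically, moving only $\Sigma$ gives a curve in $\mathcal M(\bar p)$ through $E$. At $E$, the derivative of the volume along this curve is the area of $\Sigma$. So $E$ is nonisolated, and there are nonisolated members of larger volume.

The nonisolated members thus form a compact set on which the volume has no maximum. This set is empty, and both claims follow. ∎

We can now control the dimension spanned by the almost critical positions of $\Sigma$.

**Lemma 4.** *For each $\Sigma$ there are $n_\Sigma\in\mathbb N$ and $C,\varrho>0$ such that, for every $p$ near $\bar p$, some subspace $Z_\Sigma(p)\subset Y$ of dimension at most $n_\Sigma$ satisfies*
$$\operatorname{dist}(w_\Sigma(s,p),Z_\Sigma(p))\le C|\partial_sv_\Sigma(s,p)|\qquad\text{for }|s|\le\varrho/2.$$

*Proof.* Extend $\partial_sv_\Sigma$ and $w_\Sigma$ holomorphically in $s$ to a neighborhood of a disc $|\zeta|\le\varrho$. By Lemma 3, we may choose $\varrho$ so that $\partial_sv_\Sigma(\cdot,\bar p)$ vanishes in this disc only at $0$, with finite order $n_\Sigma$.

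For $p$ near $\bar p$, we have $|\partial_sv_\Sigma|\ge c$ on the circle $|\zeta|=\varrho$. By Rouché's theorem, $\partial_sv_\Sigma(\cdot,p)$ has exactly $n_\Sigma$ zeros in the disc, all of modulus at most $\varrho/2$. Let $Q$ be the monic polynomial with these zeros. Cauchy's formula on the circle reads
$$w_\Sigma(s,p)=\frac1{2\pi i}\oint\frac{w_\Sigma(\zeta,p)}{Q(\zeta)}\,\frac{Q(\zeta)-Q(s)}{\zeta-s}\,d\zeta+\frac{Q(s)}{2\pi i}\oint\frac{w_\Sigma(\zeta,p)}{Q(\zeta)(\zeta-s)}\,d\zeta.$$
The first term is a polynomial in $s$ of degree less than $n_\Sigma$. Let $Z_\Sigma(p)$ be spanned by the real parts of its coefficients. The second term has norm at most $C|Q(s)|$ for $|s|\le\varrho/2$. Finally, $Q/\partial_sv_\Sigma$ is holomorphic on the disc, and the maximum principle bounds it uniformly in $p$. ∎

### 2.5. The Kurdyka–Łojasiewicz property

**Theorem 4.** *Suppose that Assumption 1 holds and that $\bar u$ is stationary. There are $\theta\in[\frac12,1)$ and $C,\varepsilon>0$ such that*

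$$|f(u)-f(\bar u)|^{\theta(1+1/r)}\le C\|\xi\|_r\tag{2.6}$$

*whenever $d\le r\le\infty$, $\xi\in\partial f(u)$, $\|u-\bar u\|_1\le\varepsilon$, and $\|\xi\|_r\le\varepsilon$.*

*Proof.* Put $b=Hu$ and $p=-\nabla\Phi(b)$. Define $\bar b,\bar p$ in the same way from $\bar u$, and write $\mathcal M=\mathcal M(\bar p)$. Take any small $\omega>0$ with $\|\xi\|_r\le\omega^{1+1/r}$. It suffices to prove

$$|f(u)-f(\bar u)|\le C\omega^{1/\theta}.\tag{2.7}$$

*Step 1: a finite decomposition.* Apply Lemma 1. By (2.1), the sets $F_i$ are as close as we wish to members $E_i$ of the finite family $\mathcal M$, once $\varepsilon$ and $\omega$ are small. Lemma 2 gives vectors $s_i$, also as small as we wish, such that

$$|V_{E_i}(s_i,p)|+|\nabla_sV_{E_i}(s_i,p)|\le C\omega,\qquad\Big\|b-\sum a_iW_{E_i}(s_i,p)\Big\|\le C\omega,\tag{2.8}$$

$$\Big|f(u)-\Phi(b)-\langle p,b\rangle-\sum a_iV_{E_i}(s_i,p)\Big|\le C\omega^2.\tag{2.9}$$

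*Step 2: a bound on the number of terms.* Let $Z(p)$ be spanned by the vectors $H1_E$, $E\in\mathcal M$, and by all the corresponding spaces $Z_\Sigma(p)$. Its dimension is at most some $n-2$ independent of $u$. By Lemma 4 and (2.8), every $W_{E_i}(s_i,p)$ lies within $C\omega$ of $Z(p)$.

Let $\Pi$ be the orthogonal projection onto $Z(p)$. Apply Carathéodory's theorem to the vectors
$$\big(\Pi W_{E_i}(s_i,p),\,V_{E_i}(s_i,p)\big)\in Z(p)\times\mathbb R.$$
It gives new nonnegative weights, at most $n$ of them nonzero, with the same total $T$ and the same weighted sum. The sum in (2.9) is unchanged, and the sum in (2.8) changes by $O(\omega)$. Allowing zero weights, we may assume that (2.8) and (2.9) hold with exactly $n$ terms.

*Step 3: the surrogate function.* For each of the finitely many tuples $(E_1,\dots,E_n)\in\mathcal M^n$, define

$$\mathcal L(a,s,p,b)=\Phi(b)+\langle p,b\rangle+\sum_{i=1}^na_iV_{E_i}(s_i,p),\tag{2.10}$$

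where the four arguments are now independent. This function is analytic near the compact set $K=[0,T]^n\times\{(0,\bar p,\bar b)\}$. On $K$ it equals $\Phi(\bar b)+\langle\bar p,\bar b\rangle=f(\bar u)$. The $(p,b)$ block of its Hessian is
$$\begin{pmatrix}0&I\\ I&\nabla^2\Phi(b)\end{pmatrix}-\begin{pmatrix}\sum a_iD_pW_{E_i}&0\\0&0\end{pmatrix},$$
a compact perturbation of an invertible operator. The other variables are finite dimensional, so the Hessian is Fredholm.

Theorem 2 applies at the critical points in $K$, and its conclusion is trivial near the other points of $K$. By compactness, there is one $\theta\in[\frac12,1)$ such that $|\mathcal L-f(\bar u)|^\theta\le C\|\nabla\mathcal L\|$ near $K$, for all the tuples.

The point $z=(a,s,p,b)$ from Step 2 lies near $K$. The components of $\nabla\mathcal L(z)$ are
$$V_{E_i},\qquad a_i\nabla_sV_{E_i},\qquad b-\sum a_iW_{E_i},\qquad\nabla\Phi(b)+p=0.$$
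They are $O(\omega)$ by (2.8). With (2.9), we obtain $|f(u)-f(\bar u)|\le C(\omega^2+\omega^{1/\theta})$, which implies (2.7). ∎

For $r=\infty$ and $|f(u)-f(\bar u)|\le1$, the restriction $\|\xi\|_\infty\le\varepsilon$ can be removed by enlarging $C$. Thus $f$ has the KL property at $\bar u$ in the Banach space $L^1$. For $r=2$, the exponent $3\theta/2$ may be $1$ or larger. Convexity gives an exponent below $1$.

**Corollary 1.** *In Theorem 4, let $d=2$ and let $\Phi$ be convex near $H\bar u$. Then*
$$|f(u)-f(\bar u)|^{(1+\theta)/2}\le C\|\xi\|_2$$
*for $\xi\in\partial f(u)$, whenever $\|u-\bar u\|_1$ and $\|\xi\|_2$ are small.*

*Proof.* On a small closed $L^1$ ball $B$ centered at $\bar u$, the function $f$ is convex, lower semicontinuous, and minimal at $\bar u$. Put $e(w)=f(w)-f(\bar u)$. By (2.6), $e(u)$ is small.

Fix a small $c_0>0$. Ekeland's principle gives $u^*\in B$ that minimizes $e^{1-\theta}+c_0\|\cdot-u^*\|_1$ on $B$ and satisfies
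$$e(u^*)^{1-\theta}+c_0\|u-u^*\|_1\le e(u)^{1-\theta}.$$
In particular, $u^*$ is interior to $B$. If $e(u^*)>0$, the local slope of $f$ at $u^*$ is at most $c_0e(u^*)^\theta/(1-\theta)$. By convexity, some element of $\partial f(u^*)$ obeys this bound in $L^\infty$. For small $c_0$ this contradicts (2.6) with $r=\infty$.

Hence $e(u^*)=0$ and $u^*$ is stationary. By Lemma 1, $0\le u,u^*\le T$. Convexity now yields
$$e(u)\le\|\xi\|_2\|u-u^*\|_2\le\|\xi\|_2\,(T\|u-u^*\|_1)^{1/2}\le C\|\xi\|_2\,e(u)^{(1-\theta)/2}.\qquad∎$$

## 3. Algorithm and convergence analysis

### 3.1. Description of the algorithm

Throughout this section we add the following hypothesis.

**Assumption 2.** The function $\Phi$ is bounded below, and $\nabla\Phi$ is Lipschitz.

We work in $X=\mathcal H^{-\sigma}$ with $\sigma\ge d/2-1$. For $d=2$, this includes $X=L^2$. We have $BV\subset X$ and $X^*=\mathcal H^\sigma\subset L^d$. The function $f_0$ has an $L$-Lipschitz derivative on $X$, and $f_1$, extended by $+\infty$, is convex and lower semicontinuous on $X$.

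For a positive self-adjoint operator $D_k$ on $X$, let $\|w\|_{D_k}^2=\langle D_kw,w\rangle_X$ and
$$h_k(y)=\langle\nabla\Phi(Hu^{(k)}),H(y-u^{(k)})\rangle+\frac{\|y-u^{(k)}\|_{D_k}^2}{2\alpha_k}+f_1(y)-f_1(u^{(k)}).$$
The exact FB point $y^{(k)}$ is the minimizer of $h_k$.

**Algorithm 3.1** (the method of [4], posed in $X$). Fix $0<\alpha_{\min}\le\alpha_{\max}$, $\mu\ge1$, $\tau\ge0$, $\delta,\beta\in(0,1)$, and $u^{(0)}\in\operatorname{dom}f_1$. For $k=0,1,\dots$:

- STEP 1. Select $\alpha_k\in[\alpha_{\min},\alpha_{\max}]$ and a self-adjoint $D_k$ with spectrum in $[1/\mu,\mu]$.
- STEP 2. Find $\tilde y^{(k)}$ with $h_k(\tilde y^{(k)})\le\frac2{2+\tau}h_k(y^{(k)})$.
- STEP 3. Let $\lambda_k$ be the largest $\lambda\in\{1,\delta,\delta^2,\dots\}$ such that
$$f(u^{(k)}+\lambda(\tilde y^{(k)}-u^{(k)}))\le f(u^{(k)})+\beta\lambda h_k(\tilde y^{(k)}).$$
- STEP 4. Let $u^{(k+1)}$ be whichever of $\tilde y^{(k)}$ and $u^{(k)}+\lambda_k(\tilde y^{(k)}-u^{(k)})$ has the smaller value of $f$.

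STEP 2 includes the vanishing tolerances of [4, Assumption 4(ii)]. It involves only function values, so the discretization error of an inner solver on a $k$-dependent mesh may be counted as part of the inexactness.

The number $\Delta_k=-h_k(y^{(k)})\ge0$ is the gap between $f$ and its FB envelope at $u^{(k)}$. The following estimates adapt those of [3, 4].

**Lemma 5.** *With constants independent of $k$, the following hold.*

(i) $\|y^{(k)}-u^{(k)}\|_X+\|u^{(k+1)}-u^{(k)}\|_X\le C\sqrt{\Delta_k}$.

(ii) $f(u^{(k)})-f(u^{(k+1)})\ge c\Delta_k$. *Moreover, $\lambda_k=1$ if $\alpha_k\le1/(\mu L)$.*

(iii) $|f(y^{(k)})-f(u^{(k)})|\le C\Delta_k$, *and some $\xi^{(k)}\in\partial f(y^{(k)})$ satisfies $\|\xi^{(k)}\|_{\mathcal H^\sigma}\le C\sqrt{\Delta_k}$.*

(iv) *Let $e_k=f(u^{(k)})-\bar f$, where $\bar f$ is a lower bound for the sequence of values, and let $\vartheta\in(0,1)$. If $0<e_k^\vartheta\le C\sqrt{\Delta_k}$, then*
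$$\|u^{(k+1)}-u^{(k)}\|_X\le C'(e_k^{1-\vartheta}-e_{k+1}^{1-\vartheta}).$$

*Proof.* (i) Strong convexity gives $c\|y-y^{(k)}\|_X^2\le h_k(y)+\Delta_k$. Apply this at $y=u^{(k)}$ and $y=\tilde y^{(k)}$, where $h_k\le0$.

(ii) Let $w=\tilde y^{(k)}-u^{(k)}$. For $\lambda\in[0,1]$, the descent lemma and the convexity of $f_1$ give
$$f(u^{(k)}+\lambda w)-f(u^{(k)})\le\lambda h_k(\tilde y^{(k)})+\frac\lambda2\Big(L\lambda-\frac1{\alpha_k\mu}\Big)\|w\|_X^2.$$
This proves the claim about unit steps. Since $\|w\|_X^2\le C\Delta_k\le C|h_k(\tilde y^{(k)})|$, it also shows that $\lambda_k$ is bounded away from zero, and the decrease follows.

(iii) The difference between $f(y^{(k)})-f(u^{(k)})$ and $-\Delta_k$ is $O(\|y^{(k)}-u^{(k)}\|_X^2)$. The optimality condition for $y^{(k)}$ gives the subgradient
$$\xi^{(k)}=Df_0(y^{(k)})-Df_0(u^{(k)})-\alpha_k^{-1}\langle D_k(y^{(k)}-u^{(k)}),\cdot\rangle_X\in X^*.$$
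Both claims now follow from (i).

(iv) By concavity and (ii), $e_k^{1-\vartheta}-e_{k+1}^{1-\vartheta}\ge ce_k^{-\vartheta}\Delta_k\ge c\sqrt{\Delta_k}$. Apply (i). ∎

### 3.2. Limitations of the $L^2$ framework

We first show that the dependence on $r$ in (2.6) is necessary.

**Example 1.** Let $d=2$, $Y=\mathbb R^2$, and $\kappa(x)=(\cos x_1,\sin x_1)$. For an even $N\ge2$, put
$$\Phi(b)=\tfrac12e^{1-|b|^2}+\big(b_2e^{(1-|b|^2)/2}\big)^N,\qquad U_s=1+\tfrac1{4\pi}1_{\{\cos(x_1-s)>0\}}.$$
Assumptions 1 and 2 hold. We have $HU_s=(\cos s,\sin s)$, $\mathrm{TV}(U_s)=1$, and $f(U_s)=\frac32+\sin^Ns$.

Let $t=x_1-s$, $\epsilon=N\sin^{N-1}s\cos s$, and $\zeta_0(t)=\sin t+\epsilon\cos t$. Then $-H^*\nabla\Phi(HU_s)=\zeta_0'(t)$. Let $\zeta$ be the truncation of $\zeta_0$ to $[-1,1]$. Since $\zeta(\pm\pi/2)=\pm1$, we have $\zeta'\in\partial f_1(U_s)$, and so $\xi=\zeta'-\zeta_0'\in\partial f(U_s)$. In particular, $U_0$ is stationary.

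The function $\xi$ is supported on two strips of width $2\arctan|\epsilon|$. There $|\xi|\le|\epsilon|$, because $\zeta_0^2+\zeta_0'^2=1+\epsilon^2$. Hence, as $s\to0$,
$$\|\xi\|_r\le C\big(f(U_s)-f(U_0)\big)^{(1-1/N)(1+1/r)}.$$
As $N$ is arbitrary, no smaller factor can replace $1+1/r$ in Theorem 4.

If $1<r<\infty$ and $N\ge r+1$, the last exponent is at least $1$. A KL inequality $\phi'(f(U_s)-f(U_0))\|\xi\|_r\ge1$ would then force $\phi'(t)\ge c/t$, which is not integrable at $0$. So the KL property fails at $U_0$ in $L^q$, $q=r/(r-1)$, for every desingularizing function $\phi$.

The failure affects the iterates too. The conclusion of [4, Theorem 8] does not carry over from $\mathbb R^n$ to $L^2$.

**Theorem 5.** *Consider Example 1 with $N=8$, and let $X=L^2$, $\tau=0$, $\mu>1$, and $\alpha_k\equiv\alpha=1/(\mu L)$. Start Algorithm 3.1 from $U_{s_0}$, with $s_0>0$ small enough.*

(i) *For $D_k\equiv I$, the sequence is bounded and has infinite length.*

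(ii) *For a suitable choice of $D_k$ in STEP 1, the sequence is bounded and does not converge, even weakly.*

*Proof.* Let $\mathcal U$ consist of the functions of $x_1$ that have the same mean as $U_0$ and total variation at most $3$. Their oscillation is at most $3/(4\pi)$, so they are positive and uniformly bounded. The exact FB iteration without the sign constraint preserves the mean and the independence of $x_2$, and it decreases $f_0+\mathrm{TV}$. Since $f_0\ge0$, it stays in $\mathcal U$. It therefore coincides with the sequence in (i).

*Step 1: local estimates.* For $u\in\mathcal U$ near $U_0$ in $L^2$, write $Hu=\varrho(\cos s,\sin s)$ and
$$\mathcal D=\mathrm{TV}(u)-\varrho+(\varrho-1)^2,\qquad e=f(u)-\tfrac32.$$
Let $\Delta$ be the envelope gap at $u$. We claim that

$$e\asymp\mathcal D+s^8,\qquad\|u-U_s\|_2^4\le C\mathcal D,\qquad\Delta\ge c\mathcal D^{3/2}.\tag{3.1}$$

Let $u'_\pm$ be the positive and negative parts of the derivative of $u$ on the circle, in the variable $t=x_1-s$. Each has mass $\mathrm{TV}(u)/(4\pi)$, and

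$$\mathrm{TV}(u)-\varrho=2\pi\int(1+\sin t)\,du'_++2\pi\int(1-\sin t)\,du'_-\ge0.\tag{3.2}$$

The first claim follows, since $\varrho+\frac12e^{1-\varrho^2}-\frac32\asymp(\varrho-1)^2$ near $\varrho=1$.

By (3.2) and the Cauchy–Schwarz inequality, $\int\operatorname{dist}(t,\mp\pi/2)\,du'_\pm\le C\sqrt{\mathcal D}$. Also $|\mathrm{TV}(u)-1|\le C\sqrt{\mathcal D}$. Testing $u'-U_s'$ against Lipschitz functions gives $\|u-U_s\|_1\le C\sqrt{\mathcal D}$. The uniform bound on $\mathcal U$ then gives the second claim.

The vector $H(U_s-u)$ is radial. The function $1+\partial_\varrho\Phi$ vanishes at $\varrho=1$, and its $\varrho$-derivative is close to $1$. Hence, for $\lambda\in[0,1]$, testing the subproblem at $u+\lambda(U_s-u)$ gives
$$-\Delta\le\lambda\big[(1-\varrho)(1+\partial_\varrho\Phi)-(\mathrm{TV}(u)-\varrho)\big]+C\lambda^2\sqrt{\mathcal D}\le-\tfrac12\lambda\mathcal D+C\lambda^2\sqrt{\mathcal D}.$$
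Taking $\lambda=c\sqrt{\mathcal D}$ proves the third claim.

By (3.1), a point of this neighborhood with $e\le e_0$ is arbitrarily close to $U_0$ when $s_0$ is small. The FB map is Lipschitz and fixes $U_0$. By induction, all iterates stay in the neighborhood. We denote the associated quantities by $s_k,\mathcal D_k,e_k$, and note that $s$ is a Lipschitz function of $u$.

*Step 2: proof of* (i). Suppose that the length is finite. The limit is then a fixed point. Since $\Delta_k\to0$, (3.1) shows that it is some $U_s$. Stationarity makes $s'\mapsto\langle\nabla\Phi(HU_s),HU_{s'}\rangle$ minimal at $s'=s$. This means $\epsilon=0$ in Example 1, so $s=0$. Thus $s_k\to0$.

Call $k$ *good* if $s_k>0$ and $\mathcal D_k\le s_k^8$. The index $0$ is good. Let $k$ be good, so that $e_k\le Cs_k^8$. Let $l\le\infty$ be the first index after $k$ with $\mathcal D_l\le s_l^8$. For $k<j<l$, (3.1) gives $\Delta_j\ge ce_j^{3/2}>0$. Apply Lemma 5(iv) with $\vartheta=3/4$ to these steps, and bound step $k$ by $C\sqrt{e_k}$. We obtain
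$$|s_j-s_k|\le Ce_k^{1/4}\le Cs_k^2\le s_k/2\qquad\text{for all finite }j\in[k,l].$$
Since $s_j\to0$, the index $l$ is finite and good. So there are infinitely many good indices.

For good $k$ and all $j\ge k$, (3.1) and Lemma 5 give
$$\|u^{(j)}-U_{s_j}\|_2\le C_1s_k^2,\qquad|s_{j+1}-s_j|\le C_1s_k^4.$$
Moreover, $\|U_s-U_{s'}\|_2=c_1|s-s'|^{1/2}$. Fix $M\ge C_1$ with $c_1\sqrt M\ge3C_1$. Starting from $k$, mark an index as soon as $s_j$ has dropped by at least $Ms_k^4$ since the previous mark. Each drop is at most $2Ms_k^4$, so there are at least $cs_k^{-3}$ marks. Consecutive marked iterates are at distance at least $C_1s_k^2$. The length is therefore at least $c/s_k$. This is unbounded along the good indices, a contradiction.

*Step 3: proof of* (ii). The increments $w_k=u^{(k+1)}-u^{(k)}$ from (i) are nonzero, have mean zero, and satisfy $\sum\|w_k\|_2=\infty$. So we can choose constant functions $m_k\in[0,1]$, with $m_0=0$, that equal each of $0$ and $1$ infinitely often and satisfy
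$$\|m_{k+1}-m_k\|_2\le(1-1/\mu)\|w_k\|_2.$$
Put $t_k=(m_{k+1}-m_k)\|1\|_2/\|w_k\|_2$. Let $D_k^{-1}$ have the matrix $\left(\begin{smallmatrix}1&t_k\\t_k&1\end{smallmatrix}\right)$ on the orthonormal pair $w_k/\|w_k\|_2$, $1/\|1\|_2$, and let it be the identity on the orthogonal complement. Its spectrum lies in $[1/\mu,\mu]$, and $D_k(w_k+m_{k+1}-m_k)=w_k$.

Neither $f_0$ nor TV changes when a constant is added. The optimality conditions thus show that $u^{(k)}+m_k$ is generated by Algorithm 3.1 with these metrics. Its mean value does not converge. ∎

### 3.3. Convergence analysis

**Theorem 6.** *Suppose that Assumptions 1 and 2 hold and that the sequence generated by Algorithm 3.1 is bounded in $X$. Assume one of the following:*

(a) $\sigma\ge d/2$;

(b) *$d=2$, $X=L^2$, and $\Phi$ is convex;*

(c) *$d=2$, $X=L^2$, and (2.6) holds with $\theta=\frac12$ at every stationary point.*

*Then $\sum_k\|u^{(k+1)}-u^{(k)}\|_X<\infty$. The iterates converge in $X$ and in $L^1$ to a stationary point $\bar u$, and $\mathrm{TV}(u^{(k)})\to\mathrm{TV}(\bar u)$. There is $\vartheta\in(\frac12,1)$ such that, for large $k$,*

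$$f(u^{(k)})-f(\bar u)\le Ck^{-1/(2\vartheta-1)},\qquad\|u^{(k)}-\bar u\|_X\le C\big(f(u^{(k)})-f(\bar u)\big)^{1-\vartheta}.\tag{3.3}$$

*In case* (c), *one can take $\vartheta=\frac34$.*

*Proof.* By Lemma 5, $f(u^{(k)})$ decreases to some $\bar f$, while $\Delta_k\to0$ and $f(y^{(k)})\to\bar f$. The means and total variations of $u^{(k)}$ and $y^{(k)}$ are bounded. So both sequences are bounded in $BV$, and the set $\Omega$ of $L^1$ cluster points of $y^{(k)}$ is nonempty and compact.

For $w\in\operatorname{dom}f_1$, we have
$$f_1(w)\ge f_1(y^{(k)})+\int\big(\xi^{(k)}-H^*\nabla\Phi(Hy^{(k)})\big)(w-y^{(k)}),$$
and $\xi^{(k)}\to0$ in $L^d$. Passing to the limit shows that every $\bar u\in\Omega$ is stationary. The choice $w=\bar u$, together with lower semicontinuity, shows that $f(\bar u)=\bar f$.

Near each $\bar u\in\Omega$, small subgradients satisfy $|f(u)-\bar f|^\vartheta\le C\|\xi\|_{\mathcal H^\sigma}$ for some $\vartheta\in(\frac12,1)$. In case (a), use Theorem 4 with a finite $r\ge d$ such that $\theta(1+1/r)<1$, and the embedding $\mathcal H^\sigma\subset L^r$. In case (b), use Corollary 1. In case (c), use (2.6) with $r=2$, which gives $\vartheta=\frac34$.

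Cover $\Omega$ by finitely many of these neighborhoods and take the largest exponent. For large $k$ we get $|f(y^{(k)})-\bar f|^\vartheta\le C\sqrt{\Delta_k}$. By Lemma 5(iii), $e_k=f(u^{(k)})-\bar f$ then satisfies
$$e_k^\vartheta\le C\sqrt{\Delta_k}.$$

If some $e_k$ is zero, the sequence is constant from that index on. Otherwise, summing Lemma 5(iv) gives finite length and the second bound in (3.3). Lemma 5(ii) gives $e_k-e_{k+1}\ge ce_k^{2\vartheta}$. Hence $e_{k+1}^{1-2\vartheta}-e_k^{1-2\vartheta}\ge c$, which gives the first bound.

The sequences $u^{(k)}$ and $y^{(k)}$ have the same limit in $X$. They converge in $L^1$ by compactness, so this limit lies in $\Omega$. Convergence of the total variation follows from that of $f$ and $f_0$. ∎

The exponent $\frac34$ is optimal, because the plain iteration can sharpen an edge only gradually.

**Theorem 7.** *Suppose that Assumptions 1 and 2 hold. Let $d=2$, $X=L^2$, $\tau=0$, and $D_k\equiv I$, and let $u^{(0)}$ be Lipschitz. If the iterates converge to a nonconstant stationary point $\bar u$, then $\|u^{(k)}-\bar u\|_2\ge ck^{-1/2}$ for $k\ge1$. In case* (c) *of Theorem 6, it follows that, for large $k$,*
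$$f(u^{(k)})-f(\bar u)\asymp k^{-2},\qquad\|u^{(k)}-\bar u\|_2\asymp k^{-1/2}.$$

*Proof.* We recall the standard comparison argument. Let $y_i=\operatorname{prox}_{\alpha f_1}(v_i)$, where $v_1\le v_2+m$ for a constant $m\ge0$. Put $w=(y_1-y_2-m)_+$. Submodularity of TV gives
$$f_1(y_1-w)+f_1(y_2+w)\le f_1(y_1)+f_1(y_2).$$
The two subgradient inequalities then give $0\ge\int(y_1-y_2-v_1+v_2)w\ge\|w\|_2^2$. So the proximal map is nonexpansive in $L^\infty$. It commutes with translations, and hence does not increase Lipschitz constants.

The functions $H^*\nabla\Phi(Hu^{(k)})$ are uniformly Lipschitz, and $u^{(k+1)}$ is a convex combination of $u^{(k)}$ and $y^{(k)}$. Therefore $\operatorname{Lip}(u^{(k)})\le Ck$ for $k\ge1$.

By (2.2) and Lemma 3, there are a set $E$ with smooth nonempty boundary and numbers $t$ and $j>0$ such that $\bar u\ge t+j$ on $E$ and $\bar u\le t$ outside $E$. Consider the normal segments of length $c/k$ centered on $\partial E$. For small $c$, the function $u^{(k)}$ oscillates by at most $j/2$ on each of them. So it differs from $\bar u$ by at least $j/4$ on one half of each segment. Integrating over $\partial E$ gives $\|u^{(k)}-\bar u\|_2^2\ge c/k$. The last assertion follows from (3.3) with $\vartheta=\frac34$. ∎

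## 4. Image deblurring with Cauchy noise

### 4.1. The model

Let $d=2$, and let $H$ be convolution with a periodized Gaussian of unit mass. For a datum $g\in C(\mathbb T)$ and parameters $\rho,\gamma>0$, the continuum form of [4, problem (4.1)] is (1.1) with

$$\Phi_g(b)=\int_{\mathbb T}\ell(b-g),\qquad\ell(t)=\frac\rho2\log(\gamma^2+t^2).\tag{4.1}$$

Take $Y=\mathcal H^2\subset C(\mathbb T)$. The kernel is analytic with values in $Y$. Since $\ell$ extends holomorphically to a strip, $\Phi_g(b)$ is jointly analytic in $(b,g)$. The function $\ell$ is bounded below and $\ell''$ is bounded. So Assumptions 1 and 2 hold.

On a sublevel set of $f$, the total variation is bounded. By Poincaré's inequality, $Hu$ then stays within a fixed uniform distance of the mean of $u$. Since $\ell(t)\to\infty$ as $|t|\to\infty$, the mean is bounded too. Every sequence generated by Algorithm 3.1 is therefore bounded in $BV$.

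### 4.2. The generic exponent

**Theorem 8.** *For all $g$ in a residual subset of $C(\mathbb T)$, inequality (2.6) holds with $\theta=\frac12$ at every stationary point of the model (4.1).*

*Proof.* We discard the meager set of data in $C^1(\mathbb T)$. For the remaining $g$, any $u\in BV$, and any distribution $S$, we have

$$\ell''(Hu-g)\,HS\equiv0\quad\Longrightarrow\quad S=0.\tag{4.2}$$

Indeed, $Hu-g$ is continuous and nonconstant, so $\ell''(Hu-g)\ne0$ on a nonempty open set. The analytic function $HS$ then vanishes identically, and the Gaussian has no zero Fourier coefficient.

*Step 1: localization.* Consider tuples $(g,u,E_1,\dots,E_n)$ in which $u$ is stationary for $g$ and the $E_j$ enumerate $\mathcal M(p)$, where $p=-\nabla\Phi_g(Hu)$. We call the components of the boundaries $\partial E_j$ *edges*.

An edge shared by $E_i$ and $E_j$ has the same outer normal for both. Otherwise
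$$\mathrm{TV}(1_{E_i}+1_{E_j})<P(E_i)+P(E_j)=\langle p,H(1_{E_i}+1_{E_j})\rangle,$$
contrary to $H^*p\in\partial f_1(u)$. Distinct edges are distinct closed analytic curves, so they meet in at most finitely many points.

Group the tuples by $n$, by the number $m$ of edges, and by an integer $R>\max(\|u\|_1,\|p\|)$. This gives countably many subsets of the separable spaces $C(\mathbb T)\times(L^1)^{n+1}$. By the Lindelöf property, it suffices to prove the claim in a neighborhood of each tuple within its group, for $g$ outside a meager set.

Fix a tuple $(\bar g,\bar u,\bar E_1,\dots,\bar E_n)$, with $\bar b=H\bar u$, dual vector $\bar p$, and edges $\Sigma_1,\dots,\Sigma_m$. We use the construction of section 2.4, with one parameter $s_i$ for each edge. We abbreviate the resulting maps as $v_i,w_i,V_j,W_j$. Let $T$ correspond to $R$ in Lemma 1.

Call $B\subset\{1,\dots,n\}$ a *chain* if the sets $\bar E_j$, $j\in B$, are nonempty and nested. Their characteristic functions are then linearly independent. For $z=(a,s,p,b)\in\mathbb R^B\times\mathbb R^m\times Y\times Y$, define
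$$G_B(z,g)=\Big((V_j(s,p))_{j\in B},\ (\partial_sv_i(s_i,p))_{i\le m},\ b-\sum_{j\in B}a_jW_j(s,p),\ p+\nabla\Phi_g(b)\Big)$$
and $G_{B,l}=(G_B,\partial_s^2v_l(s_l,p))$ for $l\le m$. Since the $D_pW_j$ are compact, the $z$-derivatives of these maps are Fredholm, of index $0$ and $-1$ respectively.

*Step 2: transversality.* We claim that the full derivative of $G_{B,l}$ is onto at every point $(a,0,\bar p,\bar b,\bar g)$. Its range is closed and has finite codimension. Let $(\hat a,\hat s,\hat b,\hat p,\hat t)$ be orthogonal to the range. Varying $b$, $g$, and $p$ gives
$$\hat b+\nabla^2\Phi_{\bar g}(\bar b)\hat p=0,\qquad\ell''(\bar b-\bar g)\,\hat p\equiv0,$$
$$\hat p=\sum_j\hat a_jW_j+\sum_i\hat s_i\,\partial_sw_i+\hat t\,\partial_s^2w_l+\sum_ja_jD_pW_j\hat b.$$
Each term on the right is the image under $H$ of a distribution. So (4.2) gives $\hat p=0$, and then $\hat b=0$. As $H$ is injective,
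$$\sum_j\hat a_j1_{\bar E_j}+\sum_i\hat s_iS_i+\hat t\,S_l'=0.$$
Here, with $\dot\varphi_i=\partial_s\varphi_{\Sigma_i}(0,\bar p)$ and some continuous function $q_l$,
$$S_i(\chi)=\int_{\Sigma_i}\dot\varphi_i\chi,\qquad S'_l(\chi)=\int_{\Sigma_l}\big(\dot\varphi_l^2\,\partial_\nu\chi+q_l\chi\big).$$
Each $\dot\varphi_i$ has mean $1$. Thus $S_l'$ is not a measure, and $\hat t=0$. The $S_i$ are nonzero measures, singular with respect to each other and to Lebesgue measure, so $\hat s=0$. Linear independence then gives $\hat a=0$. This proves the claim, and the same argument applies to $G_B$.

Surjectivity persists on a neighborhood of $[0,T]^B\times\{(0,\bar p,\bar b,\bar g)\}$. Apply Theorem 3 there to the finitely many maps $G_B$ and $G_{B,l}$. An operator of index $-1$ is never onto. Hence, for $g$ outside a meager set, every zero of $G_B(\cdot,g)$ in this neighborhood satisfies

$$D_zG_B\text{ is invertible},\qquad\partial_s^2v_i\ne0\ \text{ for all }i.\tag{4.3}$$

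*Step 3: nearby stationary points.* Take a nearby tuple $(g,u',E_1',\dots,E_n')$ of the same group, with such a $g$ and with dual vector $p'$. By Lemma 2 with $\omega=0$, each $E_j'$ has the form $\bar E_j(s^j,p')$.

Every $\Sigma_i$ gives rise to at least one edge of the new tuple, and different $\Sigma_i$ give different edges. Since there are only $m$ edges, one vector $s'\in\mathbb R^m$ serves for all $j$. It satisfies $V_j(s',p')=0$ and $\partial_sv_i(s_i',p')=0$.

Decomposing $u'$ into its nonempty level sets gives $u'=\sum_{j\in B}a_j1_{E_j'}$ with $a\in[0,T]^B$. The index set $B$ is a chain, because sets that are not nested remain so after small perturbations. Thus $(a,s',p',Hu')$ is a zero of $G_B$, and (4.3) gives $\partial_s^2v_i(s'_i,p')\ne0$ for all $i$. For $p$ near $p'$, the equations $\partial_sv_i=0$ therefore have a unique solution $s(p)$ near $s'$.

*Step 4: the exponent.* Repeat Step 1 of the proof of Theorem 4 for $u$ near $u'$, still applying Lemma 2 at the sets $\bar E_j$. By (2.1), the sets from Lemma 1 are arbitrarily close to the sets $E_j'$. Their parameters, which are mean heights of graphs, are thus close to the corresponding entries of $s'$.

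By (2.8) and $\partial_s^2v_i\ne0$, these parameters differ from the entries of $s(p)$ by $O(\omega)$. Replacing them by $s(p)$ changes each $W_j$ by $O(\omega)$ and each $V_j$ by $O(\omega^2)$. The empty set contributes nothing. The other indices that occur form a chain $B$, because the sets from Lemma 1 are within $\omega$ of nested sets.

Add the weights that have the same index. We obtain $z=(a,s(p),p,Hu)$, with $a\in[0,T]^B$, such that
$$\|G_B(z,g)\|\le C\omega,\qquad|f(u)-\mathcal L_B(z)|\le C\omega^2,$$
where $\mathcal L_B=\Phi_g(b)+\langle p,b\rangle+\sum_{j\in B}a_jV_j(s,p)$.

The point $z$ is close to the compact set $K'=[0,T]^B\times\{(s',p',Hu')\}$. As $G_B(z,g)$ is small, $z$ is close to a zero $z'\in K'$ of $G_B(\cdot,g)$. By (4.3), there are finitely many such zeros and $\|z-z'\|\le C\omega$. Since $\nabla\mathcal L_B(z')=0$ and $\mathcal L_B(z')=f(u')$, we conclude that $|f(u)-f(u')|\le C\omega^2$. This is (2.7) with $\theta=\frac12$. ∎

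### 4.3. Results

Theorems 6–8 give the following statement for the test problem of [4].

**Corollary 2.** *Apply Algorithm 3.1 to the model (4.1).*

(i) *For every $g\in C(\mathbb T)$ and $X=\mathcal H^{-1}$, the iterates have finite length in $X$ and converge to a stationary point.*

(ii) *For $g$ in a residual subset of $C(\mathbb T)$ and $X=L^2$, the iterates have finite length and converge to a stationary point $\bar u$, with*
$$f(u^{(k)})-f(\bar u)=O(k^{-2}),\qquad\|u^{(k)}-\bar u\|_2=O(k^{-1/2}).$$
*Both orders are exact if $\tau=0$, $D_k\equiv I$, $u^{(0)}$ is Lipschitz, and $\bar u$ is nonconstant.*

## 5. Conclusions

For periodic problems with analytic kernel and analytic data term in dimensions $2$ to $7$, the total variation model satisfies a KL inequality before any discretization. The inequality holds in $L^1$ at every stationary point, while in $L^2$ it can fail. The metric of the FB step therefore determines whether convergence is guaranteed.

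Three questions remain open here. The first is whether the unscaled $L^2$ iteration always converges, although its length can be infinite. The second is whether Theorem 4 extends to domains with boundary and to $d\ge8$, where edges may be singular. The third is whether consistent discretizations satisfy (2.6) with constants independent of the mesh.

## References

[1] E. Acerbi, N. Fusco, and M. Morini, *Minimality via second variation for a nonlocal isoperimetric problem*, Comm. Math. Phys., 322 (2013), pp. 515–557.

[2] J. Bolte, A. Daniilidis, and A. Lewis, *The Łojasiewicz inequality for nonsmooth subanalytic functions with applications to subgradient dynamical systems*, SIAM J. Optim., 17 (2007), pp. 1205–1223.

[3] S. Bonettini, P. Ochs, M. Prato, and S. Rebegoldi, *An abstract convergence framework with application to inertial inexact forward–backward methods*, Comput. Optim. Appl., 84 (2023), pp. 319–362.

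[4] S. Bonettini, M. Prato, and S. Rebegoldi, *Convergence of inexact forward–backward algorithms using the forward–backward envelope*, SIAM J. Optim., 30 (2020), pp. 3069–3097.

[5] S. Bonettini, M. Prato, and S. Rebegoldi, *New convergence results for the inexact variable metric forward–backward method*, Appl. Math. Comput., 392 (2021), 125719.

[6] C. Boyer, A. Chambolle, Y. De Castro, V. Duval, F. de Gournay, and P. Weiss, *On representer theorems and convex regularization*, SIAM J. Optim., 29 (2019), pp. 1260–1281.

[7] A. Chambolle, V. Duval, G. Peyré, and C. Poon, *Geometric properties of solutions to the total variation denoising problem*, Inverse Problems, 33 (2017), 015002.

[8] R. Chill, *On the Łojasiewicz–Simon gradient inequality*, J. Funct. Anal., 201 (2003), pp. 572–601.

[9] R. Chill and S. Mildner, *The Kurdyka–Łojasiewicz–Simon inequality and stabilisation in nonsmooth infinite-dimensional gradient systems*, Proc. Amer. Math. Soc., 146 (2018), pp. 4307–4314.

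[10] L. Chizat, *Convergence rates of gradient methods for convex optimization in the space of measures*, Open J. Math. Optim., 3 (2022).

[11] O. Chodosh, M. Engelstein, and L. Spolaor, *The Riemannian quantitative isoperimetric inequality*, J. Eur. Math. Soc., 25 (2023), pp. 1711–1741.

[12] M. Cicalese and G. P. Leonardi, *A selection principle for the sharp quantitative isoperimetric inequality*, Arch. Ration. Mech. Anal., 206 (2012), pp. 617–643.

[13] G. Cristinelli, J. A. Iglesias, and D. Walter, *Linear convergence of a one-cut conditional gradient method for total variation regularization*, arXiv:2504.16899.

[14] Y. De Castro, V. Duval, and R. Petit, *Exact recovery of the support of piecewise constant images via total variation regularization*, arXiv:2307.03709.

[15] P. Frankel, G. Garrigos, and J. Peypouquet, *Splitting methods with variable metric for Kurdyka–Łojasiewicz functions and general convergence rates*, J. Optim. Theory Appl., 165 (2015), pp. 874–900.

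[16] D. Hauer and J. M. Mazón, *Kurdyka–Łojasiewicz–Simon inequality for gradient flows in metric spaces*, Trans. Amer. Math. Soc., 372 (2019), pp. 4917–4976.

[17] F. Maggi, *Sets of Finite Perimeter and Geometric Variational Problems*, Cambridge University Press, 2012.

[18] C. B. Morrey, *On the analyticity of the solutions of analytic non-linear elliptic systems of partial differential equations, I*, Amer. J. Math., 80 (1958), pp. 198–218.

[19] L. Simon, *Asymptotics for a class of non-linear evolution equations, with applications to geometric problems*, Ann. of Math., 118 (1983), pp. 525–571.

[20] S. Smale, *An infinite dimensional version of Sard's theorem*, Amer. J. Math., 87 (1965), pp. 861–866.

[21] J. Xu, G. Li, and T. K. Pong, *Kurdyka–Łojasiewicz-based convergence analysis with approximate weakly convex subdifferentials: bundle, quadratic penalty, and moving balls approximation methods*, arXiv:2610.26263.
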